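# Packing Steiner Forests with Connectivity (3+o(1))k

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S_1,\dots,S_t$ be disjoint vertex sets of an undirected multigraph $G$. We prove that if every $S_i$ is $(3+o(1))k$-edge-connected, then $G$ contains $k$ edge-disjoint forests, each of which connects every $S_i$. The $o(1)$ term tends to zero as $k\to\infty$ and depends on neither $G$ nor $t$. The best bound in the literature is $31k$ (for $k\ge 8$), and it is $5k+4$ even for a single set. Our forests lie in edge-disjoint subgraphs whose degrees outside the sets $S_i$ are even. For this stronger conclusion the constant 3 is optimal.

## 1 Introduction

Let $G$ be an undirected multigraph and let $\mathcal S=\{S_1,\dots,S_t\}$ be a family of disjoint vertex sets, called *groups*. An *$\mathcal S$-forest* is a forest in $G$ in which each group lies within one component. The Steiner Forest Packing problem asks for as many edge-disjoint $\mathcal S$-forests as possible. A group is *$\lambda$-edge-connected* if any two of its vertices are joined by $\lambda$ edge-disjoint paths. We ask how large $\lambda$ must be to guarantee $k$ forests.

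For one group, Kriesell [8] conjectured that $\lambda=2k$ is enough. Frank, Király and Kriesell [6] proved that $3k$ is enough when the vertices outside the group are pairwise nonadjacent. The first linear bound for general graphs is due to Lau [11]. It was lowered to $6.5k$ by West and Wu [16], and to $5k+4$ by DeVos, McDonald and Pivotto [4].

For an arbitrary number of groups, Chekuri and Shepherd [3] proved that $2k$ suffices in Eulerian graphs. Lau [9] treated general graphs, with an argument for $56k$ and an announced bound of $32k$. His thesis [10] states the bound $30k$. Zeng [17] recently found a counterexample to the extension theorem used in the thesis. Zeng's repaired argument gives $32k$, and $31k$ for $k\ge8$. We lower the leading constant to 3.

**Theorem 1.** *There is an absolute constant $c$ such that the following holds for all $k\ge1$. If every group of $\mathcal S$ has edge-connectivity at least*
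$$\bigl(3+c\cdot 2^{-(\ln k)^{1/3}}\bigr)\,k$$
*in $G$, then $G$ has $k$ edge-disjoint $\mathcal S$-forests. More strongly, $G$ has $k$ edge-disjoint subgraphs, each of which connects every group and has even degree at every vertex outside $S_1\cup\dots\cup S_t$.*

**Remark.** The constant $c$ from our proof is very large, so the improvement concerns large $k$. The second conclusion can fail at connectivity $3k-3$ (Section 6). The proof works for every $\{0,1\}$-valued proper function, and we give it in that generality.

## 2 Preliminaries

Section 2.1 fixes the terminology, Section 2.2 states the classical results that we use, and Section 2.3 describes the proof.

### 2.1 Basic definitions

Graphs are finite and may have parallel edges. Loops are discarded. For $X\subseteq V=V(G)$, let $\delta(X)$ be the set of edges leaving $X$, and put $d(X)=|\delta(X)|$. We use the standard inequalities
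$$d(X)+d(Y)\ge d(X\cap Y)+d(X\cup Y),\qquad d(X)+d(Y)\ge d(X-Y)+d(Y-X).\tag{1}$$

**Proper functions.** Following Goemans and Williamson [7], we call $p:2^V\to\{0,1\}$ *proper* if $p(V)=0$, $p(X)=p(V-X)$, and $p(X\cup Y)\le\max\{p(X),p(Y)\}$ for disjoint $X,Y$.

A vertex $x$ is a *terminal* if $p(\{x\})=1$, and a *Steiner vertex* otherwise. Let $T$ be the set of terminals. By the axioms, adding or removing a Steiner vertex does not change $p(X)$. So $p(X)$ depends only on $X\cap T$, and $p(X)=1$ whenever $|X\cap T|=1$.

A subgraph $H$ *covers* $p$ if $p(K)=0$ for every component $K$ of $(V,E(H))$. The pair $(G,p)$ is *$\lambda$-connected* if $d(X)\ge\lambda$ whenever $p(X)=1$. A set $X$ is *tight* if $p(X)=1$ and $d(X)=\lambda$.

For Theorem 1, we set $p(X)=1$ exactly when some group meets both $X$ and $V-X$. Covering $p$ then means connecting every group.

**Sites.** Each edge consists of two *half-edges*, one at each end. A *family of sites* is a family of disjoint nonempty sets of half-edges, such that all half-edges of a site are at one vertex, and this vertex has degree at most $\lambda$. A vertex may carry several sites.

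**Partition-connectivity.** For a graph with nonnegative edge weights $w$ and a partition $P$ of its vertices, let $w(P)$ be the total weight of the edges joining different parts. The graph is *$\kappa$-partition-connected* if $w(P)\ge\kappa(|P|-1)$ for all $P$.

### 2.2 Basic tools

*Splitting off* two edges $xb,by$ at $b$ replaces them by an edge $xy$.

**Theorem 2** (Mader [13]; see [4, Theorem 2.1] for this form). *If $d(b)\ge4$ and no cut edge is incident with $b$, then some pair of edges at $b$ can be split off without changing the edge-connectivity between any two vertices other than $b$.*

**Theorem 3** (Tutte [15], Nash-Williams [14]). *An unweighted graph has $k$ edge-disjoint spanning trees if and only if it is $k$-partition-connected.*

In its fractional form (see [5]), this says that $w$ is $\kappa$-partition-connected exactly when $w$ dominates $\kappa$ times a convex combination of spanning trees. Combining trees gives the following *composition rule*. If the graph obtained by contracting the parts of a partition is $\kappa$-partition-connected, and so is the subgraph induced by each part, then so is the whole graph.

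### 2.3 Overview

As in [3, 9], we find a *core* $C$ with a small boundary, merge its terminals into one vertex $v$, pack in the smaller graph, and extend the packing into $C$. A packing that uses too many edges at $v$ may have no extension [4, 17]. For trees, West and Wu [16] and DeVos, McDonald and Pivotto [4] therefore keep some edges unused at every terminal. The latter do so by rounding a fractional solution.

We need finer control, and we need it even when $v$ is no longer a terminal. We aim to use each edge at rate $2/3$, and we attach to $v$ a small space of linear tests that measure the deviation from this rate. The induction can be arbitrarily deep, so the main difficulty is to keep the errors from accumulating. Three facts achieve this.

1. The paths entering $C$ can be routed so that a site takes part in only $O(\varepsilon^{-1}\log\lambda)$ induction steps. Each step gives up $O(\varepsilon\lambda)$ connectivity inside its own core, and none outside (Lemma 4).
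2. When the extension depends on the outer packing through a vertex of degree three, the dependence has coefficient $1/2$. Hence a test has to be followed for only $\log_2(1/\varepsilon)$ generations.
3. The tests inherited from all the sites in $C$ can be approximated within one space of small dimension (Lemma 7).

The count in Lemma 3 follows Frank, Király and Kriesell [6]. Our rounding lemmas use the method of Beck and Fiala [1], together with the refinement along tight constraints of Linhares, Olver, Swamy and Zenklusen [12].

Section 3 describes the core. Section 4 derives a stronger form of Theorem 1 from an extension theorem, which is proved in Section 5.

## 3 Structural results

Throughout this section, $\lambda\ge2$ is an integer, $0<\varepsilon\le1/2$, and a family of sites is given. We assume that $(G,p)$ is $\lambda$-connected, that $T\neq\emptyset$, and that every edge lies in $\delta(X)$ for some tight set $X$. Since $p(V)=0$, we have $|T|\ge2$.

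### 3.1 Core and regions

For $C\subseteq V$, write $T_C=C\cap T$. For $t\in T_C$, a *$t$-set* is a set $X\subseteq C$ with $X\cap T=\{t\}$ and $d(X)=\lambda$.

**Lemma 1.** *The graph $G$ has no cut edge. Moreover, there is a set $C$ with $|T_C|\ge2$ and $d(C)\le\lambda$ such that:*

*(a) $d(X)\ge\lambda$ if $X\subseteq C$ contains some but not all of $T_C$;*

*(b) $d(X)\ge d(C)$ if $T_C\subseteq X\subseteq C$;*

*(c) every edge of $G[C]$ leaves a $t$-set for some $t\in T_C$.*

*Proof.* Suppose that $\delta(D)=\{e\}$, and let $X$ be tight with $e\in\delta(X)$. Then $p(D)=0$. After complementing $D$ if necessary, $p(X\cap D)=1$, and hence also $p(D-X)=1$. One of these two sets contains no end of $e$. Its boundary lies in $\delta(X)-e$, a contradiction.

Let $C_1$ be an inclusion-minimal tight set with at least two terminals, or let $C_1=V$ if there is none. We claim that each edge $e$ of $G[C_1]$ leaves a tight subset of $C_1$ with exactly one terminal. This is clear if $C_1=V$.

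Otherwise, take a tight $Z$ with $e\in\delta(Z)$. Then $p$ equals 1 on both $Z\cap C_1$ and $Z\cup C_1$, or on both $C_1-Z$ and $Z-C_1$. If not, one of $Z$, $C_1$ or their complements would be a disjoint union of two sets of value 0. By (1), either $Z\cap C_1$ or $C_1-Z$ is tight. It is a proper subset of $C_1$ that $e$ leaves, so the claim follows from minimality.

Among the subsets of $C_1$ with at least two terminals and at most $\lambda$ boundary edges, choose $C$ to minimize first $|T_C|$, then $d(C)$, and then $|C|$. This gives (a) and (b).

For (c), let $e$ be an edge of $G[C]$. It leaves a tight set $X\subseteq C_1$ with a single terminal $t$. If $t\notin C$, then $d(X-C)\ge\lambda$. Also $C-X$ is a proper subset of $C$ with the same terminals, so $d(C-X)>d(C)$. This contradicts (1). Thus $t\in C$, and the choice of $C$ gives $d(X\cup C)\ge d(C)$. By (1), $X\cap C$ is a $t$-set, and $e$ leaves it. ∎

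We fix such a set $C$ and call it the *core*.

**Lemma 2.** *There are disjoint sets $Y_t$, $t\in T_C$, each equal to $\{t\}$ or to a $t$-set, such that $B=C-\bigcup_tY_t$ spans no edge.*

*Proof.* By (1), the union of two $t$-sets is a $t$-set. Likewise, a $t$-set minus a $t'$-set is a $t$-set when $t'\ne t$. Choose disjoint sets $Y_t$ of the stated form whose union is as large as possible. Suppose that $B$ spans an edge, and let $X$ be a $t$-set that this edge leaves. Then $(X\cup Y_t)-\bigcup_{t'\ne t}Y_{t'}$ is a $t$-set containing $Y_t$ and a vertex of $B$. This contradicts the choice. ∎

The sets $Y_t$ are the *regions*. A *port of $t$* is the half, lying in $Y_t$, of an edge of $\delta(Y_t)$. If $Y_t$ carries a site, then $t$ has at most $\lambda$ ports.

### 3.2 Junctions

Contract each $Y_t$ to $t$, and contract $V-C$ to a *root* $\rho$, which is isolated if $d(C)=0$. The resulting graph has no cut edge. Apply Theorem 2 as long as some vertex of $B$ has degree at least four. No cut edge appears, because the connectivities between the other vertices are preserved and the split vertex retains degree at least two.

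This partitions the edges of $G$ at each $b\in B$ into classes of size two and at most one class of size three. We call these classes *junctions* with *centre* $b$. An edge joining a region to another region or to $V-C$ is also a junction, without a centre. Thus every edge with an end in $C$ lies inside a region or in exactly one junction. The splitting serves only to define the junctions, and $G$ itself is unchanged.

A junction has two or three *ends*, each of which is a port or is at $\rho$. We call it a *pair* or a *triple* accordingly. It is a *root junction* if it has an end at $\rho$.

Define a weighted graph $w$ on $T_C$ as follows. For any two ports in the same junction, add an edge between their terminals. Give it weight $2/3$ if the junction is a pair, and $1/3$ if it is a triple.

**Lemma 3.** *Each root junction contains exactly one edge of $\delta(C)$, called its root edge. The weighted graph $w$ is $(\lambda/3)$-partition-connected.*

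*Proof.* By Lemma 1(a,b), the contracted graph has $\lambda$ edge-disjoint paths between any two terminals, and $d(C)$ such paths from $\rho$ to any terminal. This remains true after splitting. Each junction can serve at most one of a family of edge-disjoint paths. Hence there are at least $d(C)$ root junctions, which proves the first assertion.

Let $P$ be a partition of $T_C$ with $|P|\ge2$. Say that a junction *leaves* a part $X$ if some, but not all, of its ends are ports of terminals in $X$. By the above, at least $\lambda$ junctions leave each part.

A non-root junction leaves 0, 2 or 3 parts, and it contributes $0$, $2/3$ or $1$ to $w(P)$, respectively. A root junction leaves 1 or 2 parts, and it contributes $0$ or $1/3$. Therefore $3w(P)+d(C)\ge\lambda|P|$. Since $d(C)\le\lambda$, the lemma follows. ∎

### 3.3 Legs and through paths

By Lemma 1(a) and Menger's theorem, the ports of $t$ can be joined to $t$ by edge-disjoint paths in $G[Y_t]$, possibly of length zero. Choose the paths with minimum total length, and direct them towards $t$. Their union is acyclic, since a directed cycle could be removed from this flow.

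A *system of legs* is any decomposition of these directed edges, in all regions, into one path from each port to its terminal. We regard a port as the first half-edge of its leg.

We shall declare some junctions *live*. Root pairs are never live. An edge is *live* if it belongs to a live junction and is not a root edge, or if it lies on a leg of a live junction. The halves of a live edge are also called live.

Each root junction that is not live receives a *through path*. This path begins with the root edge, crosses the junction to one chosen port, and follows the leg of that port. The through paths are edge-disjoint and contain no live edge.

**Lemma 4.** *The legs, the live junctions and the through paths can be chosen so that:*

*(a) at most $4\varepsilon\lambda$ junctions are neither live nor root pairs;*

*(b) if a Steiner vertex $x\in C$ meets a live edge, then at most $(1-\varepsilon/2)d(x)$ edges at $x$ lie on through paths;*

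*(c) if a site $\sigma$ at a terminal of $C$ contains a live half-edge, then at most $(1-\varepsilon/2)|\sigma|$ of its half-edges lie on through paths.*

*Proof.* A *gate* is a Steiner vertex in a region, or a site at a terminal of $C$. A leg *passes* a gate if it visits that vertex, or if its last half-edge lies in that site. Let $n(g)$ be the number of legs passing the gate $g$, and put $c(g)=n(g)-\lfloor\varepsilon n(g)\rfloor$.

Build a network from the directed edges of the legs:

- Add a node for each junction. For each of its ports, add an arc from this node to the vertex of the port.
- Identify the terminals into one sink $\omega$.
- Replace each vertex gate $g$ by an entry node $g^-$ and an exit node $g^+$.
- For each site gate $g$, redirect the arcs ending in that site to a new node $g^-$, and put $g^+=\omega$.
- For every gate $g$, add $n(g)$ parallel *internal arcs* from $g^-$ to $g^+$.

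The network is acyclic, and in-degree equals out-degree except at the junctions and at $\omega$. Every decomposition of its arcs into paths from junctions to $\omega$ gives a system of legs.

Choose arc-disjoint paths to $\omega$, one from each root junction. Colour their arcs red and all other arcs blue. Let $r(g)$ be the number of red internal arcs of $g$, and make the choice that minimizes
$$\sum_g\max\{0,\;r(g)-c(g)\}.$$
Decompose the blue arcs into paths as well. The red and blue paths are our legs, and through paths will use red legs. Call a gate *crowded* if $r(g)>c(g)$.

Form an auxiliary digraph by reversing all red arcs and deleting the blue internal arcs of every gate with $r(g)\ge c(g)$. Let $Z$ be the set of nodes reachable in it from the nodes $g^-$ with $g$ crowded.

We claim that $\omega\notin Z$. Suppose that $\omega$ is reachable from $g^-$ for a crowded gate $g$. Then so is $g^+$, by following reversed red arcs. A simple path from $g^-$ to $g^+$ and a reversed internal arc of $g$ form a directed cycle. Exchange the colours on this cycle. The new red arcs again form one path from each root junction. The value $r(g)$ falls by one. Any other $r(g')$ rises by at most one, and only if $r(g')<c(g')$. This contradicts minimality.

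No red arc enters $Z$, so at most $d(C)\le\lambda$ red arcs leave $Z$. A blue arc leaving $Z$ is internal to a gate with $r(g)\ge c(g)$. Such a gate has at most $\varepsilon n(g)\le2\varepsilon r(g)$ blue internal arcs, and its red internal arcs also leave $Z$. Hence at most $2\varepsilon\lambda$ blue arcs leave $Z$. Since $\omega\notin Z$, at most $2\varepsilon\lambda$ blue paths meet $Z$.

A blue path passing a crowded gate meets $Z$. If the red path of a root triple passes a crowded gate, then the node of that triple lies in $Z$, so its blue path meets $Z$. Thus, apart from root pairs, at most $2\varepsilon\lambda$ junctions have a leg passing a crowded gate.

For $b\in B$, let $r(b)$ be the number of root junctions with centre $b$. Call $b$ *crowded* if $2r(b)>(1-\varepsilon/2)d(b)$. At a crowded $b$, the junctions other than root pairs number at most
$$d(b)-2r(b)\le\varepsilon d(b)/2\le2\varepsilon r(b).$$
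Over all crowded centres, this totals at most $2\varepsilon\lambda$.

Declare a junction live unless it is a root pair, has a crowded centre, or has a leg passing a crowded gate. This gives (a).

A vertex $b\in B$ meeting a live edge is not crowded, and the through paths use at most $2r(b)$ of its edges. A gate passed by a leg of a live junction is not crowded either. The number of through paths passing it is therefore at most
$$\min\{c(g),\,n(g)-1\}\le(1-\varepsilon/2)\,n(g).$$
Since $2n(x)\le d(x)$ for a vertex gate and $n(\sigma)\le|\sigma|$ for a site gate, (b) and (c) follow. ∎

## 4 Proof of the main theorem

For a large integer $\lambda$, put
$$m=\lfloor(\ln\lambda)^{1/3}\rfloor,\qquad \varepsilon=2^{-m},\qquad \kappa=(\tfrac13-6\varepsilon)\lambda,\qquad Q=\lambda^{1/(m+2)},\qquad M=Q^{m+1}=\lambda/Q.$$
Let $\ell(n)=1+(2/\varepsilon)\ln n$ and $L=2\ell(\lambda)$. Set $a_0=0$, and for $1\le j\le m$ set
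$$N_j=Q^{m+1-j},\qquad a_j=100M(3L)^{j-1}.$$
We take $\lambda$ large enough that
$$\varepsilon\le1/36\qquad\text{and}\qquad Q\ge100(6L)^m.\tag{2}$$
This holds for all sufficiently large $\lambda$, because $\ln Q\sim m^2$ and $m\ln(6L)\sim m^2\ln2$. From (2) we get
$$Q\ge\varepsilon^{-2},\qquad a_mL\le\varepsilon\lambda,\qquad \sum_jN_j\le2Q^m\le M.\tag{3}$$

A *test system* is a family of sites together with linear subspaces $V_1(\sigma),\dots,V_m(\sigma)$ of $\mathbb R^\sigma$ for each site $\sigma$, where $\dim V_j(\sigma)\le N_j$. The *budget* of a site $\sigma$ at a vertex $x$ is
$$\beta(\sigma)=\begin{cases}\ell(d(x))&\text{if $x$ is a Steiner vertex,}\\ \ell(|\sigma|)+\ell(\lambda)&\text{if $x$ is a terminal.}\end{cases}$$
Thus $1\le\beta(\sigma)\le L$. In an inner product $\langle f,\cdot\rangle$ we sum over the coordinates on which $f$ is defined, and $\frac23$ denotes a constant vector.

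We prove the following stronger theorem.

**Theorem 4.** *Suppose that $\lambda$ satisfies (2) and $1\le k\le\kappa-4$. Let $(G,p)$ be $\lambda$-connected, with any test system. Then there are edge-disjoint subgraphs $H_1,\dots,H_k$ and a function $u$ from the half-edges to $[0,1]$ such that:*

1. *each $H_i$ covers $p$ and has even degree at every Steiner vertex;*
2. *$u=1$ on both halves of every edge of $H_1\cup\dots\cup H_k$;*
3. *for every site $\sigma$, every $j$ and every $f\in V_j(\sigma)$,*
$$|\langle f,u-\tfrac23\rangle|\le2^{-j}\|f\|_1+a_j\,\beta(\sigma)\,\|f\|_\infty.\tag{4}$$

To deduce Theorem 1, let $\eta=2^{-(\ln k)^{1/3}}$ and $\lambda=\lceil(3+c\eta)k\rceil$. We have $\eta k\ge1/2$, so $\lambda\ge c/2$, and (2) holds if $c$ is large. Also $\varepsilon\le2\eta$. For large $c$ this gives
$$\kappa\ge k+(c/6-36)\eta k\ge k+4.$$
Apply Theorem 4 with no sites, and take a maximal forest in each $H_i$.

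From now on, let $G$ be a counterexample to Theorem 4 with $|V|+|E|$ minimum. It has a terminal, since otherwise empty subgraphs and $u\equiv\frac23$ would do.

Every edge $e$ leaves a tight set. Otherwise we could apply the theorem to $G-e$, restricting the sites and their spaces, and then put $u=\frac23$ on the halves of $e$. Restriction increases no budget and no norm. Here and below, sites that become empty are dropped.

Thus Section 3 applies, and we fix the objects constructed there.

### 4.1 The extension theorem

Let $R$ be the set of live root triples, so that $|R|\le\lambda$. For a vector $f$ on a site, let $f^\circ$ be its restriction to the live half-edges. For an edge set $U$, let $\mathbf 1_U$ be the indicator vector of its half-edges.

**Theorem 5.** *There are subspaces $V_1^*,\dots,V_m^*$ of $\mathbb R^R$, with $\dim V_j^*\le N_j$, that have the following property. Suppose that $z\in[0,1]^R$ satisfies*
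$$|\langle g,z-\tfrac23\rangle|\le2^{-j}\|g\|_1+a_jL\|g\|_\infty\qquad\text{for all $j$ and all } g\in V_j^*.\tag{5}$$
*Then there is a set $U$ of live edges such that:*

*(a) $U$ contains subgraphs $D_1,\dots,D_k$ and a path $P_J$ for each $J\in R$ with $z_J=1$, all pairwise edge-disjoint. Each $D_i$ connects $T_C$ and has even degree outside $T_C$. Each $P_J$ joins the centre of $J$ to $T_C$.*

*(b) For every site $\sigma$, every $j$ and every $f\in V_j(\sigma)$,*
$$|\langle f^\circ,\mathbf 1_U-\tfrac23\rangle|\le2^{-j}\|f^\circ\|_1+(a_j-1)\|f\|_\infty.$$

### 4.2 Proof of Theorem 4

**The smaller graph.** Construct $G'$ as follows. Keep only the edges with no end in $C$, the edges of the through paths, and the root edges of the triples in $R$. Identify $T_C$ into one vertex $v$. For each $J\in R$, move the inner end of its root edge from the centre of $J$ to $v$. We regard the old inner half-edge as deleted and call it *exceptional*. The half-edge that replaces it at $v$ is new.

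The graph $G'$ is smaller than $G$, and $v$ has degree $d(C)\le\lambda$. Let $p'(X)$ be the value of $p$ on the preimage of $X$. Then $p'$ is proper.

We check that $(G',p')$ is $\lambda$-connected. Let $p'(X)=1$, where by symmetry $v\notin X$. The set $X-C$ has the same terminals as $X$, so at least $\lambda$ edges leave it in $G$. Those with no end in $C$ also leave $X$ in $G'$. The others begin edge-disjoint paths to $v$ in $G'$, namely through paths or moved root edges. Each of these paths leaves $X$. Hence $d_{G'}(X)\ge\lambda$.

**Its test system.** Restrict each site $\sigma$, and its spaces, to the set $\sigma'$ of its surviving half-edges. Add one site consisting of the new half-edges at $v$. Identify this site with $R$, and give it the spaces $V_j^*$ of Theorem 5. Write $\beta'$ for budgets in $G'$, with $\beta'(\emptyset)=0$.

Call $\sigma$ *touched* if it contains a live or an exceptional half-edge. We claim that
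$$\beta'(\sigma')\le\beta(\sigma),\qquad\text{and}\qquad\beta'(\sigma')\le\beta(\sigma)-1\ \text{ if $\sigma$ is touched.}\tag{6}$$
Sites outside $C$ are untouched and keep their budgets. If $\sigma$ is at a terminal of $C$ and $v$ is a Steiner vertex, then $\beta'(\sigma')\le\ell(\lambda)\le\beta(\sigma)-1$. In the remaining cases, (6) follows from Lemma 4(b,c), since $\ell(n')\le\ell(n)-1$ whenever $1\le n'\le(1-\varepsilon/2)n$.

By minimality, Theorem 4 gives $H_1',\dots,H_k'$ and $u'$ for $G'$. The restriction $z$ of $u'$ to the new site satisfies (5). Take $U$, $D_i$ and $P_J$ from Theorem 5.

**The subgraphs.** Let $H_i$ consist of the edges of $H_i'$, viewed in $G$, together with $D_i$ and the paths $P_J$ for those $J\in R$ whose root edge lies in $H_i'$. These paths exist because $z_J=1$ for such $J$. The subgraphs $H_i$ are edge-disjoint and have even degree at every Steiner vertex.

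In $H_i$ the set $T_C$ is connected, and every edge of $H_i'$ at $v$ is connected to it. So two terminals whose images are connected in $H_i'$ are connected in $H_i$. The terminal set of a component of $H_i$ is therefore a disjoint union of sets of $p$-value 0. Hence $H_i$ covers $p$.

**The function $u$.** Put $u=u'$ on surviving half-edges, $u=\mathbf 1_U$ on live ones, $u=1$ on exceptional ones, and $u=\frac23$ on all others. Then condition 2 holds.

Let $f\in V_j(\sigma)$, and let $f'$ be its restriction to $\sigma'$. If $\sigma$ is untouched, then (4) follows from the same inequality in $G'$. Suppose that $\sigma$ is touched. It contains at most one exceptional half-edge, because a vertex is the centre of at most one triple. By (6) and Theorem 5(b),
$$|\langle f,u-\tfrac23\rangle|\le2^{-j}\bigl(\|f'\|_1+\|f^\circ\|_1\bigr)+\bigl(a_j(\beta(\sigma)-1)+(a_j-1)+1\bigr)\|f\|_\infty .$$
This implies (4), so $G$ is not a counterexample. ∎

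## 5 Proof of the extension theorem

We first decide which ports to use, and then route the chosen ports to their terminals. Section 5.1 provides a rounding lemma for each step. Section 5.2 transfers the tests from the sites to the ports. Section 5.3 defines the spaces $V_j^*$, and Sections 5.4 and 5.5 construct and analyse $U$.

### 5.1 Two rounding lemmas

A coordinate is *fractional* if it lies strictly between 0 and 1. In both proofs, only fractional coordinates are ever changed.

**Lemma 5.** *Let a finite set of options be partitioned into classes, and let $x$ restrict to a probability distribution on each class. Suppose that each option carries at most one edge on $T_C$, and that these edges, weighted by $x$, form a $\kappa$-partition-connected graph. Let $O_1,O_2,\dots$ be sets of options, with each option in at most four of them. Let $F_i\subseteq\mathbb R^{O_i}$ be subspaces of dimension at most $M$.*

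*Then one can select an option of positive probability from each class so that the selected edges form a $(\kappa-4)$-partition-connected graph, and the indicator $\hat x$ of the selection satisfies*
$$|\langle g,\hat x-x\rangle|\le16M\|g\|_\infty\qquad\text{for all $i$ and all } g\in F_i.$$

*Proof.* We modify $x$ while keeping a list of edge-disjoint weighted graphs. Initially the list contains only the given graph. A listed graph is *active* if it has at least five fractional edges. A set $O_i$ is *active* if it has more than $16M$ fractional options. All active graphs will be $\kappa$-partition-connected.

Suppose that an active graph has a partition $P$ with $x(P)=\kappa(|P|-1)$, other than the one-part partition and the partition into singletons. Replace the graph by its contraction along $P$ and by the subgraphs induced on the parts. The contraction is clearly $\kappa$-partition-connected. So is each induced subgraph, as one sees by refining the corresponding part of $P$. Repeat this until no such partition remains.

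Let $n>0$ be the number of fractional options. Consider the linear equations on these coordinates that preserve:

- the sum on each class;
- the total weight of each active graph;
- all inner products with $F_i$, for each active $O_i$.

A class with one fractional option has at least two. So the number of equations needed is at most
$$\frac n2+\frac n5+M\cdot\frac{4n}{16M}<n.$$
Move $x$ in a nonzero direction that respects the equations. Stop when a coordinate becomes integral or a new partition inequality of an active graph becomes an equality, and then repeat the whole procedure. Only finitely many replacements are possible, so we end with an integral vector $\hat x$.

Once $O_i$ is inactive, at most $16M$ of its coordinates can change. This gives the error bound.

When a listed graph is first inactive, it is $\kappa$-partition-connected and has at most four fractional edges. Its edges of weight 1 therefore form a $(\kappa-4)$-partition-connected graph, and they are all selected. The composition rule completes the proof. ∎

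**Lemma 6.** *Let $y$ assign values in $[0,1]$ to the arcs of a digraph, with integral net inflow at every vertex outside a set $T_C$. Suppose that disjoint sets of half-arcs are given. Each lies at a single vertex and carries a space of vectors of dimension at most $M$, where $M\ge1$.*

*Then there is a $\{0,1\}$-valued $\hat y$ with the same net inflows outside $T_C$ such that $|\langle f,\hat y-y\rangle|\le4M\|f\|_\infty$ for every $f$ in one of these spaces. Here a half-arc takes the value of its arc.*

*Proof.* Call a given set *active* if it has more than $4M$ fractional half-arcs. Impose the equations that preserve the net inflows outside $T_C$ and the inner products on active sets.

Consider a vertex that meets $q>0$ fractional arcs. If it lies in $T_C$, it accounts for at most $q/4$ equations. If it lies outside $T_C$ and carries an active set, then $q>4$, and it accounts for at most $1+q/4<q/2$ equations. Otherwise it accounts for one equation, and $q\ge2$ by integrality.

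So there are at most as many equations as fractional arcs. Equality requires every such vertex to be of the last kind, and then the equations sum to zero. In every case there is a nonzero direction that respects them. Move along it until another arc becomes integral, and repeat. At most $4M$ coordinates of a set change after it ceases to be active. ∎

### 5.2 Transferring tests to the ports

For a live port $\pi$, define a random *walk from $\pi$*, recorded as a list of half-edges. If the junction of $\pi$ has a centre, the list begins with the other half of the edge of $\pi$. Next comes $\pi$ itself. Then, until it reaches a terminal, the walk follows a uniformly random live leg edge leaving its current vertex, and it lists both halves of that edge.

The walk terminates by acyclicity, and it lists at most two half-edges at any vertex. For a vector $s$ on the live ports and a live half-edge $h$, put
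$$y(s)_h=\sum_\pi s_\pi\Pr[\text{the walk from $\pi$ lists }h].$$
Inside the regions, $y(s)$ is a flow with supply $s_\pi$ at each live port and with the terminals as sinks.

At a Steiner vertex of a region, the live ports and the entering live leg edges are together as many as the leaving live leg edges. Induction along a topological order therefore gives
$$y(\mathbf 1)=\mathbf 1.\tag{7}$$
In particular, $y(s)$ takes values in $[0,1]$ whenever $s$ does.

For a vector $f$ on a site, let $f^\sharp(\pi)$ be the expected sum of $f$ over the walk from $\pi$, where $f$ is zero off its site. Then $\langle f^\circ,y(s)\rangle=\langle f^\sharp,s\rangle$.

**Lemma 7.** *For every set $\Pi$ of live ports and every $j$, there is a subspace $W_j(\Pi)\subseteq\mathbb R^\Pi$ of dimension at most $|\Pi|N_j/(2M)$ with the following property. For every site $\sigma$ and every $f\in V_j(\sigma)$, some $g\in W_j(\Pi)$ satisfies*
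$$\bigl\|f^\sharp|_\Pi-g\bigr\|_1\le8M\|f\|_\infty,\qquad\|g\|_1\le\|f^\circ\|_1,\qquad\|g\|_\infty\le2\|f\|_\infty.$$

*Proof.* Process the vertices of the regions in topological order. At a vertex $x$, let $q_x(\pi)$ be the probability that the walk from $\pi\in\Pi$ visits $x$ without first visiting a marked vertex. Mark $x$ if $\sum_{\pi\in\Pi}q_x(\pi)\ge4M$. A walk has at most one first marked vertex, so at most $|\Pi|/(4M)$ vertices are marked.

The *initial part* of a walk ends with the half-edge by which it arrives at its first marked vertex. It is the whole walk if there is no such vertex. Let $\mu(\sigma)$ be the expected number of half-edges of $\sigma$ in the initial part, summed over all $\pi\in\Pi$. Call $\sigma$ *heavy* if $\mu(\sigma)\ge8M$.

A site at an unmarked vertex of a region is not heavy. An initial part has at most one half-edge at a vertex of $B$, and at most one at a marked vertex. Hence there are at most $2|\Pi|/(8M)$ heavy sites.

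Write $f^\sharp|_\Pi=f^{\rm in}+f^{\rm out}$, separating the contribution of the initial part from that of the rest of the walk. By the Markov property, $f^{\rm out}$ is a linear combination of the vectors $q_x$ with $x$ marked. Let $W_j(\Pi)$ be spanned by these $q_x$ and by all $f^{\rm in}$ with $\sigma$ heavy and $f\in V_j(\sigma)$. Its dimension is at most
$$\frac{|\Pi|(1+N_j)}{4M}\le\frac{|\Pi|N_j}{2M}.$$

Take $g=f^\sharp|_\Pi$ if $\sigma$ is heavy, and $g=f^{\rm out}$ otherwise. The first inequality holds because $\|f^{\rm in}\|_1\le\mu(\sigma)\|f\|_\infty$. In both cases $|g|\le|f|^\sharp$ coordinatewise. This gives the second inequality by (7), and the third because a walk lists at most two half-edges of $\sigma$. ∎

### 5.3 Construction of the spaces $V_j^*$

Let $\Pi_R$ consist of the two ports $\pi_J,\pi_J'$ of each $J\in R$. Define a linear map $\Phi:\mathbb R^{\Pi_R}\to\mathbb R^R$ by
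$$(\Phi g)_J=\tfrac12\bigl(g(\pi_J)+g(\pi'_J)\bigr).$$
It satisfies
$$\|\Phi g\|_1\le\tfrac12\|g\|_1,\qquad\|\Phi g\|_\infty\le\|g\|_\infty.\tag{8}$$
For $2\le j\le m$, put $V_{j-1}^*=\Phi(W_j(\Pi_R))$. Since $|\Pi_R|\le2\lambda$, this space has dimension at most $QN_j=N_{j-1}$.

It remains to define $V_m^*$. Let $\bar w$ be the part of the weighted graph $w$ that comes from live non-root junctions. For $J\in R$, let $e_J$ join the terminals of $\pi_J$ and $\pi'_J$. For $z\in[0,1]^R$, obtain $w_z$ from $\bar w$ by adding each $e_J$ with weight $1-z_J$.

**Lemma 8.** *There is a subspace $V_m^*\subseteq\mathbb R^R$ of dimension at most $N_m$ such that $w_z$ is $\kappa$-partition-connected whenever (5) holds for $j=m$.*

*Proof.* The graph $w_{2/3}$ arises from $w$ by removing the junctions that are not live. Root pairs contribute no weight, and any other junction contributes at most 1. By Lemmas 3 and 4(a), $w_{2/3}$ is $(\kappa+2\varepsilon\lambda)$-partition-connected.

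Choose a partition $P_0$ of $T_C$ that maximizes $\kappa(|P_0|-1)-\bar w(P_0)$. Each part induces a $\kappa$-partition-connected subgraph of $\bar w$, since otherwise we could refine it. The maximum is nonnegative, so
$$\kappa(|P_0|-1)\ge\bar w(P_0)\ge(\kappa+2\varepsilon\lambda)(|P_0|-1)-\lambda/3.$$
Thus $|P_0|\le1+1/(6\varepsilon)\le1/\varepsilon$.

Let $V_m^*$ consist of the vectors whose value at $J$ depends only on which parts of $P_0$ contain the ends of $e_J$. By (3), its dimension is at most $\varepsilon^{-2}\le Q=N_m$.

Let $P$ be a coarsening of $P_0$ with at least two parts. The indicator of those $J$ for which $e_J$ crosses $P$ belongs to $V_m^*$. By (5) and (3),
$$w_z(P)\ge w_{2/3}(P)-2^{-m}\lambda-a_mL\ge w_{2/3}(P)-2\varepsilon\lambda\ge\kappa(|P|-1).$$
Now apply the composition rule to $P_0$. ∎

### 5.4 Construction of $U$

Let $z$ satisfy (5). Give each live junction a class of options, with probabilities $x$, as follows.

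- A pair uses both ends with probability $2/3$, and neither end with probability $1/3$.
- A non-root triple uses each choice of two ends with probability $1/3$.
- A triple $J\in R$ uses its two ports with probability $1-z_J$. For each of its ports, it uses that port and the root end with probability $z_J/2$.

An option that uses ports of two different terminals carries the edge between them. These edges form the weighted graph $w_z$, which is $\kappa$-partition-connected by Lemma 8.

Let $s_\pi$ be the probability that the live port $\pi$ is used. Then
$$s_\pi-\tfrac23=\begin{cases}-\tfrac12\,(z_J-\tfrac23)&\text{if $\pi$ is a port of some }J\in R,\\ 0&\text{otherwise.}\end{cases}\tag{9}$$

We impose two kinds of side conditions.

- For each region $Y_t$ that carries a site, take the set $\Pi_t$ of live ports of $t$, with the space $\sum_jW_j(\Pi_t)$. Since $|\Pi_t|\le\lambda$, its dimension is at most $(Q/2)\sum_jN_j\le M$.
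- For each site $\sigma$ at a vertex of $B$, take the live ports whose edge has its other half in $\sigma$, with the space $\{f^\sharp:f\in\sum_jV_j(\sigma)\}$. These vectors vanish on all other ports, and the dimension is at most $M$.

Each port belongs to at most two of these sets. Replace each set of ports by the set of options that use one of them. Replace each vector $g$ by the vector whose value on an option is the sum of $g$ over the ports it uses. Then each option lies in at most four sets, and maximum norms at most double.

Apply Lemma 5, and let $\hat s$ be the indicator of the ports used by the selected options. Every $g$ in the spaces above satisfies $|\langle g,\hat s-s\rangle|\le32M\|g\|_\infty$. For a site in $Y_t$, the vector $f^\sharp$ vanishes outside $\Pi_t$, and Lemma 7 approximates it by such a $g$. For a site outside $C$, we have $f^\sharp=0$. So for every site $\sigma$ and every $f\in V_j(\sigma)$,
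$$|\langle f^\sharp,\hat s-s\rangle|\le(8M+64M)\|f\|_\infty=72M\|f\|_\infty.\tag{10}$$

The vector $y(\hat s)$ agrees on the two halves of each live edge, and it is integral on the edges of junctions. Apply Lemma 6 to its values on the live leg edges, with the sites and the spaces $\sum_jV_j(\sigma)$ restricted to those edges. Let $U$ be the set of all live edges that now have value 1. Then
$$|\langle f^\circ,\mathbf 1_U-y(\hat s)\rangle|\le4M\|f\|_\infty.\tag{11}$$

Inside the regions, $U$ is an integral acyclic flow. It decomposes into edge-disjoint paths from the used ports to their terminals. Hence each selected edge on $T_C$ corresponds to a path in $U$ between its ends, and these paths are edge-disjoint.

The selected edges form a $(\kappa-4)$-partition-connected graph, and $k\le\kappa-4$. By Theorem 3, they contain $k$ edge-disjoint spanning trees on $T_C$. Let $D_i$ be the union of the paths that correspond to the $i$th tree.

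If $J\in R$ and $z_J=1$, then the option using both ports of $J$ has probability zero. So the selected option uses exactly one port and carries no edge. The edge of this port, followed by its path to a terminal, is $P_J$. This proves Theorem 5(a).

### 5.5 The error estimate

Let $f\in V_j(\sigma)$. By (7),
$$\langle f^\circ,\mathbf 1_U-\tfrac23\rangle=\langle f^\circ,\mathbf 1_U-y(\hat s)\rangle+\langle f^\sharp,\hat s-s\rangle+\langle f^\sharp,s-\tfrac23\rangle .$$
By (10) and (11), the first two terms total at most $76M\|f\|_\infty$ in absolute value.

For the third term, take $g\in W_j(\Pi_R)$ from Lemma 7. By (9),
$$|\langle f^\sharp,s-\tfrac23\rangle|\le8M\|f\|_\infty+|\langle\Phi g,z-\tfrac23\rangle|.$$
We also have
$$|\langle\Phi g,z-\tfrac23\rangle|\le2^{-(j-1)}\|\Phi g\|_1+a_{j-1}L\|\Phi g\|_\infty.$$
For $j\ge2$ this is (5), since $\Phi g\in V_{j-1}^*$. For $j=1$ it holds because $|z_J-\frac23|\le1$. By (8) and Lemma 7, the right side is at most $2^{-j}\|f^\circ\|_1+2La_{j-1}\|f\|_\infty$. Altogether,
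$$|\langle f^\circ,\mathbf 1_U-\tfrac23\rangle|\le2^{-j}\|f^\circ\|_1+(84M+2La_{j-1})\|f\|_\infty.$$

The definition of $a_j$ gives $a_j\ge100M+2La_{j-1}$, so the last coefficient is at most $a_j-1$. This proves Theorem 5(b), and with it Theorems 4 and 1. ∎

## 6 Concluding remarks

The constant 3 cannot be lowered while keeping the parity conclusion of Theorem 1. The reason is the counting obstruction known for the related *connectors* of West and Wu [16]; see also [4].

**Proposition 1.** *For every $k\ge2$ there is a graph with a $(3k-3)$-edge-connected set $S$ that has no $k$ edge-disjoint subgraphs, each connecting $S$ and having even degrees outside $S$.*

*Proof.* Let $S=\mathbb Z_n$ with $n\ge k+2$. For each $i$, add $k-1$ vertices of degree three, adjacent to $i$, $i+1$ and $i+2$. A nonempty proper subset of $S$ splits at least two pairs $\{i,i+1\}$, and hence at least three triples $\{i,i+1,i+2\}$. So $S$ is $(3k-3)$-edge-connected.

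A subgraph of the required kind has degree two at no fewer than $n-1$ added vertices. Two edge-disjoint subgraphs cannot both have degree two at the same added vertex. But there are only $(k-1)n<k(n-1)$ added vertices. ∎

Reaching the constant 2 of Kriesell's conjecture would therefore require the forests to branch at Steiner vertices of degree three. Our argument never uses such branching.

It would also be interesting to know whether the connectivity in Theorem 1 can be reduced to $3k+O(1)$. For connectors, the exact bound $3k$ conjectured in [16] was disproved by Čada, Kabela, Kaiser and Vrána [2].
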